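# The Damage Needed to Learn Almost Sure Constraints in Any Convex Class of MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many times an agent must violate an almost sure constraint in order to learn which of its actions are feasible. The agent may start an episode anywhere, and knows only that the transition kernel lies in a given closed convex class. We attach to the class a number, its *damage dimension*. We prove that the minimax expected number of violations over an infinite run is between $1/100$ and $4\log_2(4N/\delta)$ times this number, where $N$ is the number of state-action pairs and $\delta\le1/10$ is the error probability. Neither factor involves the entropy of the class, the length of the run, or the smallest nonzero probability. The learner finds the exact barrier function, and lets any convergent Reinforcement Learning algorithm reach the optimal feasible policy with no further violations. When damage probabilities are linear in $d$ features and the dynamics are arbitrary, the worst-case number of violations at constant $\delta$ is $\Theta(d\log N)$ for $N\ge d^2$. Monotonicity and Lipschitz continuity, in contrast, save at most a constant factor over the tabular count $N$.

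**Keywords:** Reinforcement Learning, Almost Sure Constraints, Barrier Functions, Minimax Bounds

## 1. Introduction

Reinforcement Learning (RL) obtained its best known results in games (Mnih et al., 2015; Silver et al., 2016), where a lost episode costs only computing time. On a physical system a failure can break the hardware. The number of failures during training may then matter far more than the number of trials.

Constrained Markov Decision Processes (Altman, 1999) express safety through bounds on expected costs. Castellano, Bazerque and Mallada (2020) instead require that unsafe transitions have probability zero, and give the agent a binary *damage* signal that reports them. They show that feasibility is encoded in a barrier function $B^*$ that can be learned separately from the rewards. Castellano et al. (2023) prove that it is learned in finite expected time. Their learner never repeats a pair that has caused damage, so it fails at most once per state-action pair, however long it runs and however rare the failures are. It is tabular, though. Hitting one wall teaches it nothing about any other wall.

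Later work bounds violations in other feedback models, often using structure in the environment. Amani et al. (2021) and Shi et al. (2023) avoid violations given safe actions to start from and real-valued measurements of the cost. Without safe initial actions, the worst-case bounds of Xiong et al. (2023) and Wei et al. (2024) grow as the square root of the number of episodes. Small-cost bounds (Wang et al., 2023; Bakhtiari et al., 2026) grow polylogarithmically when a cost-free policy exists, but they do not identify the feasible actions. General theories of interactive learning give lower bounds for every class, yet their upper bounds carry the logarithm of the number of models or of possible decisions (Hegedüs, 1995; Foster et al., 2021, 2022). In our problem that logarithm can be of order $N$, which is the entire tabular count. The theory of sequential experiments (Chernoff, 1959; Garivier and Kaufmann, 2016) is sharp, but for a fixed instance as $\delta\to0$.

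In this work we determine, up to one logarithm, how much damage barrier learning requires under any convex form of prior knowledge. We define the damage dimension $\operatorname{ddim}(\mathcal P)$ of a class $\mathcal P$ from the cost of *verifying* kernels that are already known (Section 2). We then show that the minimax damage $\mathfrak D(\mathcal P,\delta)$ of *learning* satisfies
$$
\frac{\operatorname{ddim}(\mathcal P)}{100}\;\le\;\mathfrak D(\mathcal P,\delta)\;\le\;4\operatorname{ddim}(\mathcal P)\,\log_2\frac{4N}{\delta}
\tag{1}
$$
for every closed convex $\mathcal P$ and every $0<\delta\le1/10$. The lower bound hides failure modes at widely separated time scales (Section 3). The upper bound keeps one bet per pair, and chooses experiments in which every damage is paid for by progress on these bets (Section 4). We work out examples that attain both ends of (1) in Section 5, and conclude in Section 6.

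## 2. Damage dimension

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and put $\mathcal X=\mathcal S\times\mathcal A$ and $N=|\mathcal X|$. As in Castellano et al. (2020), damage is a transition to an absorbing state $s_D\notin\mathcal S$. A kernel $p$ assigns to each pair $x$ a distribution $p_x$ on $\mathcal S\cup\{s_D\}$. Its *risk* and its set of *hazardous* pairs are
$$
g_p(x)=p_x(s_D),\qquad U(p)=\{x: g_p(x)>0\}.
$$
The other pairs are *harmless*. The barrier $B_p^*(x)$ equals $0$ if some policy that begins with $x$ avoids $s_D$ almost surely, and $-\infty$ otherwise. Maximizing a discounted return under the almost sure constraint amounts to solving the ordinary MDP on the pairs with $B_p^*=0$.

The learner knows a nonempty closed convex set $\mathcal P$ of kernels that contains the true one. In each round it tries a pair of its choice and observes the outcome, or it stays idle. It then reports estimates $\hat U_t$ and $B_t$. This access is available whenever the starting distribution has full support and episodes may be interrupted, since one can restart until the desired state appears. Rewards carry no information about the kernel.

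A learner is *$\delta$-correct* if, under each $p\in\mathcal P$, with probability at least $1-\delta$ we have $(\hat U_t,B_t)=(U(p),B_p^*)$ for all large $t$. Writing $D_\infty$ for the number of damages in the whole infinite run, we set
$$
\mathfrak D(\mathcal P,\delta)=\inf_{\delta\text{-correct learners}}\ \sup_{p\in\mathcal P}\ \mathbb E_p[D_\infty].
$$

To define the dimension, we use the squared Hellinger distance
$$
h(\mu,\nu)=1-\sum_o\sqrt{\mu(o)\nu(o)}=\frac12\sum_o\Big(\sqrt{\mu(o)}-\sqrt{\nu(o)}\Big)^2 .
$$
Fix $p\in\mathcal P$ and $Z\subseteq\mathcal X$, and let $E=Z\cap U(p)$. Imagine that we know $p$ and must convince a skeptic, by trials inside $Z$, that every pair of $E$ is hazardous. Trials on $Z\setminus E$ cause no damage. So the alternatives that are costly to refute are
$$
\operatorname{Alt}(p,Z)=\{q\in\mathcal P:\ q_x=p_x\text{ for all }x\in Z\setminus E,\ \ g_q(y)=0\text{ for some }y\in E\}.
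$$

**Definition 1 (Damage dimension).** The *verification cost* of $p$ on $Z$ is
$$
C(p,Z)=\inf\Big\{\sum_{x\in E}n_xg_p(x):\ n\in[0,\infty)^E,\ \sum_{x\in E}n_xh(p_x,q_x)\ge1\ \text{ for all }q\in\operatorname{Alt}(p,Z)\Big\}.
\tag{2}
$$
The *damage dimension* of $\mathcal P$ is
$$
\operatorname{ddim}(\mathcal P)=\sup\sum_{l=1}^m C(p^l,Z_{l-1}),\qquad Z_0=\mathcal X,\quad Z_l=Z_{l-1}\setminus U(p^l),
\tag{3}
$$
where the supremum is over all finite sequences $p^1,\dots,p^m$ in $\mathcal P$.

If $g_q(y)=0$, then $h(p_y,q_y)\ge1-\sqrt{1-g_p(y)}\ge g_p(y)/2$. Hence $n_x=2/g_p(x)$ is feasible in (2). This gives $C(p,Z)\le2|E|$ and $\operatorname{ddim}(\mathcal P)\le2N$.

**Remark 2 (Which classes are covered).** Linear MDPs and linear mixture MDPs with known features, and MDPs with interval bounds on their probabilities, form closed convex classes. So does any compact family of environments when a new member is drawn for each trial from an arbitrary unknown distribution.

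A closed convex set $\mathcal G\subseteq[0,1]^{\mathcal X}$ defines the *model-free* class $\mathcal P(\mathcal G)=\{p:g_p\in\mathcal G\}$, which assumes nothing about the dynamics. For these classes the lower bound in (1) holds even if only $B^*$ is requested. To see this, call a kernel *looping* if it keeps the state unchanged whenever there is no damage. The looping kernels of $\mathcal P(\mathcal G)$ form a closed convex class on which $B^*$ determines $U$. This class has the same damage dimension, because merging all outcomes other than $s_D$ can only decrease $h$.

## 3. Unavoidable damage

In this section we prove the left side of (1). We begin with a two-point bound. Inequalities of this type are known (Jayram, 2009; Foster et al., 2021), and we prove the version that we need.

**Lemma 3 (Two kernels).** *Let a learner be $\delta$-correct with $\delta\le1/10$, and let $p,q\in\mathcal P$ satisfy $U(p)\ne U(q)$. Let $\tau_x\in[0,\infty]$ be the expected number of trials of $x$ under $p$. Then $\sum_x\tau_xh(p_x,q_x)\ge1/100$, with the convention $\infty\cdot0=0$.*

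**Proof.** Call the sum $H$ and fix a horizon $T$. If pair $x$ is tried in round $t$ with outcome $o$, put
$$
\xi_t=\sqrt{q_x(o)/p_x(o)}-1,\qquad h_t=h(p_x,q_x).
$$
Both are zero in idle rounds. Under $p$, given the past and the chosen pair, $\xi_t$ has mean $-h_t$ and second moment at most $2h_t$. By the Markov and Chebyshev inequalities, the events
$$
\sum_{t\le T}\xi_t^2>\tfrac14,\qquad \sum_{t\le T}h_t>\tfrac14,\qquad \sum_{t\le T}(\xi_t+h_t)<-\tfrac14
$$
have probabilities at most $8H$, $4H$ and $32H$.

Outside these events $|\xi_t|\le1/2$, so $\ln(1+\xi_t)\ge\xi_t-\xi_t^2$. The likelihood ratio $\prod_{t\le T}(1+\xi_t)^2$ is then at least $e^{-3/2}$. For $A=\{\hat U_T=U(p)\}$ we obtain
$$
\mathbb P_q(A)\ge e^{-3/2}\big(\mathbb P_p(A)-44H\big).
$$
Letting $T\to\infty$ gives $44H\ge0.9-0.1\,e^{3/2}>0.44$. ∎

A learner cannot wait forever for a failure mode that may not exist. Convexity lets us add a new mode so rare that the learner has paid for the old ones before it can notice the new one.

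**Theorem 4 (Lower bound).** *If $\delta\le1/10$, then $\mathfrak D(\mathcal P,\delta)\ge\operatorname{ddim}(\mathcal P)/100$.*

**Proof.** Fix a $\delta$-correct learner and write $R(f)=\mathbb E_f[D_\infty]$. We may assume that $\bar R=\sup_{\mathcal P}R$ is finite. Take $f,p\in\mathcal P$, and put $Z=\mathcal X\setminus U(f)$, $E=Z\cap U(p)$ and $f^\epsilon=(1-\epsilon)f+\epsilon p$. We claim that
$$
\liminf_{\epsilon\downarrow0}R(f^\epsilon)\ge R(f)+C(p,Z)/100.
\tag{4}
$$

Consider first the damage outside $Z$. Its expectation over the first $T$ rounds is continuous in the kernel, so its total expectation is lower semicontinuous. At $f$ it equals $R(f)$. This accounts for the first term of (4).

Now let $\tau_x$ be the expected number of trials of $x$ under $f^\epsilon$, and set $n_x=\epsilon\tau_x$. The expected damage on $E$ is $\sum_{x\in E}n_xg_p(x)$, so these $n_x$ are finite. For $q\in\operatorname{Alt}(p,Z)$, the kernel $q^\epsilon=(1-\epsilon)f+\epsilon q$ lies in $\mathcal P$ and has a different hazardous set from $f^\epsilon$. Joint convexity of $h$ gives $h(f^\epsilon_x,q^\epsilon_x)\le\epsilon h(p_x,q_x)$, which vanishes on $Z\setminus E$. For $x\notin Z$ we have $\tau_x\le\bar R/((1-\epsilon)g_f(x))$. Lemma 3 therefore yields
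$$
\sum_{x\in E}n_xh(p_x,q_x)\ \ge\ \frac1{100}-\frac{\epsilon}{1-\epsilon}\sum_{x\notin Z}\frac{\bar R}{g_f(x)} .
$$
The right side does not depend on $q$ and tends to $1/100$. By (2), the expected damage on $E$ is at least $(1/100-o(1))\,C(p,Z)$. This proves (4).

Finally take a sequence as in (3). Lemma 3, applied directly to $p^1$ and its alternatives, gives $R(p^1)\ge C(p^1,\mathcal X)/100$. Set $f^1=p^1$ and $f^l=(1-\epsilon_l)f^{l-1}+\epsilon_lp^l$, so that $U(f^l)=\mathcal X\setminus Z_l$. By (4), choosing the $\epsilon_l$ small in turn makes $R(f^m)$ at least $\sum_lC(p^l,Z_{l-1})/100$ minus an arbitrarily small amount. ∎

## 4. Assured learning with few damages

We now build a learner that matches Theorem 4. Fix a number $\Gamma>0$ with $\Gamma\ge\operatorname{ddim}(\mathcal P)$, and let $K=2+\lceil\log_2(N^2/\delta)\rceil$.

The learner keeps a *configuration*, made of weights $w_x\ge0$ and nested layers
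$$
\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_K\subseteq\mathcal X .
$$
Evidence that a pair is hazardous lowers its weight. Pairs of low weight drop out of the layers one after another, and a pair is declared hazardous when it leaves $L_K$. Write $w(E)=\sum_{x\in E}w_x$. The configuration is *stable* if
$$
w(E)\ \ge\ C(p,L_k)+\frac{\Gamma|E|}{N},\qquad E=U(p)\cap L_k,
\tag{5}
$$
for every $k\in\{1,\dots,K\}$ and every $p\in\mathcal P$ with $U(p)\cap L_{k-1}=\emptyset$. The layers resemble the strength decompositions used in sparsification (Benczúr and Karger, 1996), a subject in which chains of supports also appear (Brakensiek and Guruswami, 2025). The doubling of weights below is in the spirit of Clarkson (1995).

We treat idling as an extra pair $\bot$ with a fixed harmless outcome. A *design* consists of exposures $n_x\ge0$ for $x\in L_K\cup\{\bot\}$, and of a *bet* $e_y(x,o)>0$ for each $y\in L_K$, where $o$ ranges over outcomes. It is *valid* if no bet is favorable when its pair is harmless:
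$$
\sum_{x,o}n_xq_x(o)\big(e_y(x,o)-1\big)\le0\qquad\text{for all }y\in L_K\text{ and }q\in\mathcal P\text{ with }g_q(y)=0 .
\tag{6}
$$
The learner will divide each weight by its bet. Accordingly, the *profit* of a design under $p$ is the weight removed minus the damage incurred:
$$
\Pi(p)=\sum_{x,o}n_xp_x(o)\Big[\sum_{y\in L_K}w_y\Big(1-\frac1{e_y(x,o)}\Big)-\mathbf 1\{o=s_D\}\Big].
\tag{7}
$$

We will use the minimax theorem of Sion (1958): for a continuous convex-concave function on a product of two convex sets, one of them compact, the infimum and the supremum commute. Its first use is a form of the classical test against a convex hypothesis (Le Cam, 1986).

**Lemma 5 (One bet).** *Let $P$ be a distribution on a finite set, $\mathcal Q$ a compact convex set of distributions, and $a>0$. If $\sum\sqrt{PQ}<a$ for all $Q\in\mathcal Q$, then some positive function $e$ satisfies $\mathbb E_P[1/e]\le a^2$ and $\mathbb E_Q[e]\le1$ for all $Q\in\mathcal Q$.*

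**Proof.** If $\mathcal Q$ is empty, take $e\equiv a^{-2}$. Otherwise consider $\mathbb E_Q[e]+\mathbb E_P[1/e]$. It is convex in $e>0$ and linear in $Q$, and its infimum over $e$ is $2\sum\sqrt{PQ}$. By the minimax theorem, some $e$ has $\max_Q\mathbb E_Q[e]+\mathbb E_P[1/e]\le2a$. The product of these two terms is at most $a^2$. Now divide $e$ by the first term. ∎

The next lemma passes from verifying a known kernel to exploring an unknown one. Choosing the experiment and the update jointly through a minimax problem follows the idea of exploration by optimization (Lattimore and Szepesvári, 2020).

**Lemma 6 (One design for all kernels).** *For every $\epsilon>0$ and $m>0$ there is an integer $M(\epsilon,m)\ge1$ with the following property. Every stable configuration with weights in $[0,m]$ has a valid design such that*
$$
\sum_xn_x=M(\epsilon,m),\qquad n_x\ge1\ \text{ for all }x\in L_K,\qquad \Pi(p)\ge-\epsilon\ \text{ for all }p\in\mathcal P .
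$$

**Proof.** We fix a stable configuration in Steps 1–3, and obtain uniformity in Step 4.

*Step 1: designs can be added.* Given valid designs $(n,e)$ and $(n',e')$, take exposures $n+n'$ and bets
$$
\frac{n_xe_y(x,o)+n'_xe'_y(x,o)}{n_x+n'_x},
$$
with value $1$ where the denominator vanishes. This design is valid. Since $1-1/e$ is concave, its profit is at least the sum of the two profits. Scaling the exposures scales the profit and preserves validity. Let $\mathcal V$ be the set of linear functions of $p$ that are bounded above on $\mathcal P$ by the profit of some valid design. We have shown that $\mathcal V$ is a convex cone, and it contains $0$.

*Step 2: each $p\in\mathcal P$ with $U(p)\cap L_K\neq\emptyset$ has a valid design with $\Pi(p)>0$.* Let $k$ be the smallest index for which $E=U(p)\cap L_k$ is nonempty. By (5), $w(E)>C(p,L_k)$. So there are $\beta\in(0,1)$ and exposures on $E$, feasible in (2), with
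$$
\sum_{x\in E}n_xg_p(x)<\beta\,w(E).
$$
Give exposure $J\ge1$ to $\bot$ and to each pair of $L_k\setminus E$, and exposure $0$ to the remaining pairs.

For $y\in E$, consider the set of $q\in\mathcal P$ with $g_q(y)=0$ and $\sum_xn_xh(p_x,q_x)\le\beta$. These sets are compact and decrease with $J$. A kernel in all of them would agree with $p$ on $L_k\setminus E$. It would then belong to $\operatorname{Alt}(p,L_k)$, contradicting feasibility. So we can fix $J$ so large that the set is empty for every $y\in E$.

Put $|n|=\sum_xn_x$ and $P(x,o)=n_xp_x(o)/|n|$, and define $Q$ from $q$ in the same way. Whenever $g_q(y)=0$,
$$
\sum\sqrt{PQ}=1-\frac1{|n|}\sum_xn_xh(p_x,q_x)<1-\frac{\beta}{|n|}.
$$
Lemma 5 gives a bet $e_y$ that satisfies (6) and $|n|\,(1-\mathbb E_P[1/e_y])\ge\beta$. Take $e_y\equiv1$ for $y\notin E$. Then
$$
\Pi(p)\ge\beta\,w(E)-\sum_{x\in E}n_xg_p(x)>0 .
$$

*Step 3: one design serves all kernels.* Let $G(p)=\sum_{x\in L_K}g_p(x)$. The quantity $\sup_{v\in\mathcal V}[v(p)-G(p)]$ is nonnegative when $G(p)=0$. When $G(p)>0$ it is infinite, by Step 2 and scaling. As $\mathcal P$ is compact and convex, the minimax theorem gives a valid design with $\Pi(p)\ge G(p)-\epsilon/2$ for all $p\in\mathcal P$.

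Add to it the design with all exposures and all bets equal to $1$, whose profit is $-G(p)$. The sum has $n_x\ge1$ on $L_K$ and profit at least $-\epsilon/2$.

*Step 4: uniformity.* There are finitely many choices of layers. For each of them, the stable weights in $[0,m]^{\mathcal X}$ form a compact set. Validity does not depend on $w$, and (7) is continuous in $w$ uniformly in $p$. So the design of Step 3 has profit at least $-\epsilon$ for all nearby weights, and finitely many designs cover all the configurations in question. Pad them to a common integer total by adding, as in Step 1, idle exposure with all bets equal to $1$. ∎

Algorithm 1 alternates between restoring stability and playing these designs. Its last line is the barrier update of Castellano et al. (2020). All choices are made by a fixed rule.

> **Algorithm 1: Layered barrier-learner**
>
> Initialize $L_1=\dots=L_K=\mathcal X$, $w\equiv\Gamma/N$, $B\equiv0$ on $\mathcal X$, and $B(s_D,\cdot)=-\infty$.
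>
> For phase $m=1,2,\dots$, let $\epsilon_m=\Gamma2^{-m}$ and $M_m=M(\epsilon_m,m)$. Play $M_m$ rounds as follows.
>
> 1. *Repair.* While (5) fails for some $k$ and $p$, remove the corresponding set $E$ from $L_k$ and double the weights on $E$.
> 2. *Report.* Put $\hat U=\mathcal X\setminus L_K$, and set $B=-\infty$ on $\hat U$.
> 3. *Explore.* If some weight exceeds $m$, idle and end the round. Otherwise take the design of Lemma 6, draw $x$ with probability $n_x/M_m$, try it, and observe $o$.
> 4. *Bet.* Set $w_y\leftarrow w_y/e_y(x,o)$ for all $y\in L_K$.
> 5. *Propagate.* If $x\ne\bot$, set $B(x)\leftarrow B(x)+\max_aB(o,a)$.

**Theorem 7 (Upper bound).** *For every $\delta\in(0,1)$, Algorithm 1 is $\delta$-correct, and under every $p\in\mathcal P$*
$$
\mathbb E_p[D_\infty]\le2\Gamma(K+1)\le4\Gamma\log_2(4N/\delta).
$$
*Almost surely, every pair that stays in $L_K$ is tried infinitely often. Letting $\Gamma$ decrease to $\operatorname{ddim}(\mathcal P)$ gives the right side of (1).*

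**Proof.** *Repairs.* A set $E$ that violates (5) is nonempty and disjoint from $L_{k-1}$. So repairs keep the layers nested, and there are at most $NK$ of them in the whole run.

Fix $k$. The layer $L_k$ starts at $\mathcal X$ and changes only by losing sets $U(p')$ with $p'\in\mathcal P$. Its successive values are therefore the sets $Z_l$ of a sequence in (3). A repair adds weight $w(E)<C(p',L_k)+\Gamma|E|/N$, and the sets removed from $L_k$ are disjoint. Hence all the repairs of $L_k$ together add weight at most $2\Gamma$.

*Damage.* Let $p$ be the true kernel. Charge each round of phase $m$ a slack $\epsilon_m/M_m$, so that the total slack is $\Gamma$. Define
$$
Y=w(\mathcal X)+(\text{damage so far})+(2\Gamma K-\text{weight added by repairs so far})+(\Gamma-\text{slack so far}).
$$
All four terms are nonnegative, and repairs leave $Y$ unchanged. In a round that uses a design, the conditional expected change of the first two terms is $-\Pi(p)/M_m\le\epsilon_m/M_m$. So $Y$ is a nonnegative supermartingale that starts at $2\Gamma(K+1)$. This proves the bound on $\mathbb E_p[D_\infty]$. It also shows that the weights are almost surely bounded.

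*Harmless pairs are kept.* Let $y\notin U(p)$, and let $W_y$ be the product of the values taken so far by its bets. By (6), $W_y$ is a nonnegative supermartingale that starts at $1$. Suppose that $y$ is removed from $L_K$. Just before that repair its weight has been doubled $K-1$ times, and it is less than $2\Gamma$. Thus
$$
\frac{\Gamma}{N}\cdot\frac{2^{K-1}}{W_y}<2\Gamma,
\qquad\text{so}\qquad W_y>\frac{2^{K-2}}{N}\ge\frac N\delta .
$$
By the maximal inequality this has probability at most $\delta/N$. Hence, with probability at least $1-\delta$, no harmless pair ever leaves $L_K$.

*Hazardous pairs are removed.* Since the weights are bounded, every round of every late enough phase uses a design. Suppose that $x$ stays in $L_K$ and $p_x(o)>0$. In each such round of phase $m$, the conditional probability of observing $(x,o)$ is at least $p_x(o)/M_m$. These probabilities have an infinite sum. By the conditional Borel–Cantelli lemma, $(x,o)$ is observed infinitely often. As $D_\infty$ is almost surely finite, $x$ must be harmless.

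*The barrier.* Work on the event that no harmless pair leaves $L_K$. Then $\hat U$ is eventually $U(p)$. An entry of $B$ becomes $-\infty$ only if its pair is hazardous, or has a successor at which all entries are already $-\infty$. By induction, every such entry is correct.

The function $B$ changes finitely often. A pair whose final value is $0$ stays in $L_K$, so it is harmless and each of its successors is observed after the last change. Each successor therefore has an action with value $0$. A policy that uses only these pairs never meets damage, so $B_p^*=0$ on them. ∎

The learner also supplies all the data needed to optimize the return.

**Corollary 8 (Optimal feasible policies).** *Let $\mathsf A$ be any RL algorithm that converges almost surely to an optimal policy in every finite discounted MDP. Then $\mathsf A$ can be combined with Algorithm 1, at no additional damage, so that it converges to an optimal almost surely safe policy with probability at least $1-\delta$.*

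**Proof.** Restart $\mathsf A$ on the pairs with $B=0$ whenever $B$ changes. When $\mathsf A$ asks for a pair, wait until Algorithm 1 next tries that pair, and pass on the outcome and the reward. These samples have the correct conditional law. With probability at least $1-\delta$, the function $B$ reaches $B_p^*$ and never changes again, and every later request is served. On that event the last run of $\mathsf A$ is an ordinary run on the MDP of feasible pairs. ∎

**Remark 9 (Whole episodes as trials).** The parts of Theorems 4 and 7 that concern $U(p)$ use only that there are finitely many experiments and outcomes, with some outcomes marked as damage. We may take the experiments to be $N$ given policies and the outcomes to be finite trajectories. Then (1) describes the damage needed to find all the almost surely safe policies among them. This holds for any closed convex class of trajectory laws, including partially observed ones.

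## 5. Examples

We now evaluate the dimension for some common forms of prior knowledge.

### 5.1 Tabular, monotone and Lipschitz risks

Let $\mathcal G$ be the set of risks that are nondecreasing in a given partial order on $\mathcal X$. Extend the order to a total one. Let $p^l$ be the looping kernel with risk $\epsilon$ on the top $l$ pairs and zero risk elsewhere. Each step of (3) removes one pair, and the looping kernel with zero risk is an alternative. Since $1-\sqrt{1-\epsilon}\le\epsilon$, each step costs at least $1$. So $\operatorname{ddim}(\mathcal P(\mathcal G))\ge N$.

For small $\epsilon$ the same risks are Lipschitz, for any given metric and any positive constant. Monotone, Lipschitz and unrestricted risks thus all force $N/100$ damages. The tabular learner incurs at most $N$. It is therefore optimal up to a constant for these classes, and they attain the left side of (1).

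### 5.2 Linear risks

Let $V\subseteq\mathbb R^{\mathcal X}$ be the span of $d$ known features, and put $\eta=1/(4\sqrt d)$. We allow a multiplicative modeling error, and define
$$
\mathcal G_V=\{g\in[0,1]^{\mathcal X}:\ 0\le v\le g\le(1+\eta)v\ \text{ for some }v\in V\}.
$$
This set is closed and convex, and it can have full dimension $N$. The class $\mathcal P(\mathcal G_V)$ contains every kernel whose risk lies in $V$.

**Theorem 10 (Linear risks).** *We have $\operatorname{ddim}(\mathcal P(\mathcal G_V))\le56d$, and hence $\mathfrak D(\mathcal P(\mathcal G_V),\delta)=O(d\log(N/\delta))$. Conversely, let $N\ge d\ge3$, $\delta\le1/10$, $b=\lfloor d/3\rfloor$ and $k=\lfloor\log_2(N/b)\rfloor$. There are features for which every $\delta$-correct learner has expected damage at least $bk/8$ on some kernel with risk in $V$.*

**Proof.** *Upper bound.* Fix $p$ and $Z$ with $E=Z\cap U(p)$ nonempty. Let $v$ be a witness for $g=g_p$ in the definition of $\mathcal G_V$. It is positive on $E$ and zero on $Z\setminus E$. Consider the functions $u/v$ on $E$, where $u\in V$ vanishes on $Z\setminus E$. They form a space of dimension
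$$
r=\dim V|_Z-\dim V|_{Z\setminus E}.
$$
By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $E$ such that $\|z\|_\infty^2\le r\|z\|_{L^2(\pi)}^2$ for every $z$ in this space.

Take $q\in\operatorname{Alt}(p,Z)$, with risk $g'$ and witness $v'$. Then $z=v'/v-1$ belongs to the space and takes the value $-1$, so $\rho=\|z\|_\infty\ge1$. The function $\tilde z=g'/g-1$ satisfies $|\tilde z-z|\le\eta(1+z)\le2\eta\rho$. Hence
$$
\|\tilde z\|_{L^2(\pi)}\ge\frac{\rho}{2\sqrt r},\qquad 2+\tilde z\le\frac72\rho .
$$
For $x\in E$ we get
$$
h(p_x,q_x)\ge\frac12\Big(\sqrt{g(x)}-\sqrt{g'(x)}\Big)^2\ge\frac{g(x)\tilde z(x)^2}{4(2+\tilde z(x))}\ge\frac{g(x)\tilde z(x)^2}{14\rho}.
$$
The exposures $n_x=56r\pi_x/g(x)$ therefore give $\sum_xn_xh(p_x,q_x)\ge\rho\ge1$. So $C(p,Z)\le56r$. Along a sequence in (3), the numbers $r$ telescope to at most $d$.

*Lower bound.* Label $b2^k$ of the pairs by $(i,u)$, with $1\le i\le b$ and $u\in\{0,1\}^k$. Put $c(u)=\sum_l2u_l3^{-l}$. For $\theta=(\theta_1,\dots,\theta_b)\in(\{0,1\}^k)^b$, take the looping kernel with risk
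$$
g^\theta(i,u)=\big(c(u)-c(\theta_i)\big)^2,
$$
and zero risk on unlabeled pairs. These risks lie in a space of dimension at most $3b$, and their hazardous sets are distinct. We claim that, pointwise,
$$
\sum_{\theta'}\big(g^\theta-g^{\theta'}\big)_+\le3g^\theta,
\tag{8}
$$
where $\theta'$ ranges over the $bk$ parameters that differ from $\theta$ in one bit.

At $(i,u)$ only the bits of $\theta_i$ matter, and (8) is clear if $u=\theta_i$. Otherwise let $j$ be the first position where they differ, so that $3^{-j}\le|c(u)-c(\theta_i)|\le3^{1-j}$. Flipping a bit $l<j$ cannot decrease the risk. Flipping bit $j$ decreases it by at most $g^\theta$. Flipping a bit $l>j$ decreases it by at most $4\cdot3^{-l}\sqrt{g^\theta}\le4\cdot3^{j-l}g^\theta$. These last terms sum to at most $2g^\theta$, which proves (8).

Run the learner under $\theta$ and $\theta'$ with the same internal randomness, using a common uniform variable to decide the damage in each round. The two runs must separate with probability at least $1-2\delta$. They separate only when one suffers a damage that the other does not. If $x_t$ denotes the pair tried in round $t$, then
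$$
1-2\delta\le\mathbb E_\theta\sum_t\big(g^\theta-g^{\theta'}\big)_+(x_t)+\mathbb E_{\theta'}\sum_t\big(g^{\theta'}-g^\theta\big)_+(x_t).
$$
Sum over $\theta'$, average over $\theta$, and apply (8). The average of $\mathbb E_\theta[D_\infty]$ is at least $bk(1-2\delta)/6\ge bk/8$. ∎

For $d\ge3$, $N\ge d^2$ and $1/N\le\delta\le1/10$, the worst case over features is thus $\Theta(d\log N)$. In particular, the factor $\log N$ in (1) cannot be removed.

Algorithm 1 is defined through optimization over the whole class. When the risk is exactly linear, $g(x)=\langle\phi(x),\theta\rangle$ with $\phi(x)\in\mathbb R^d$, we can give a more explicit learner that bets only when damage occurs.

For a set $L$ of pairs with nonzero features, let
$$
F_L(w)=\sum_I\prod_{y\in I}w_y,
$$
where $I\subseteq L$ ranges over the bases of $\operatorname{span}\phi(L)$, and let $F_\emptyset=1$. For positive weights put $\ell_y=w_y\,\partial\ln F_L/\partial w_y>0$. We rely on two known facts.

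- The function $\ln F_L$ is concave on the positive orthant (Anari et al., 2018).
- If $\ell$ is in the relative interior of the convex hull of the indicator vectors of the bases, there is an invertible map $A$ of the span such that the unit vectors $u_y=A\phi(y)/\|A\phi(y)\|$ satisfy $\sum_y\ell_yu_yu_y^\top=\mathrm{Id}$ (Barthe, 1998; Carlen et al., 2004).

Our $\ell$ is a convex combination of all those indicator vectors with positive coefficients, so the second fact applies. Hopkins et al. (2020) use such rescalings to remove margin assumptions in active learning.

> **Algorithm 2: Linear barrier-learner**
>
> Initialize $L=\{x:\phi(x)\ne0\}$ and $w\equiv4N/(3\delta)$. While $L\neq\emptyset$:
>
> 1. Compute $\ell$, $A$ and the vectors $u_y$.
> 2. Draw and try pairs $x\in L$, with probability proportional to $\ell_x/\|A\phi(x)\|$, until one causes damage.
> 3. For that $x$, set $w_y\leftarrow w_y/(1+\langle u_y,u_x\rangle/3)$ for all $y\in L$.
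> 4. Move every $y$ with $w_y\le4/3$ from $L$ to $\hat U$.
>
> In alternate rounds, and forever, cycle through the pairs with $\phi(x)=0$. Update $B$ as in Algorithm 1.

**Theorem 11 (Explicit learner).** *For exactly linear risks, Algorithm 2 is $\delta$-correct and $\mathbb E[D_\infty]\le6d\ln\frac{4N^2}{3\delta}$.*

**Proof.** An iteration ends, almost surely, if and only if $L$ contains a hazardous pair. Consider such an iteration. On $L$ we can write $g(x)=\|A\phi(x)\|\langle u_x,\vartheta\rangle$ for some $\vartheta$ in the span. The damaged pair has law $\ell_x\langle u_x,\vartheta\rangle/\sigma$, where $\sigma=\sum_x\ell_x\langle u_x,\vartheta\rangle>0$. Hence $\mathbb E[u_x]=\vartheta/\sigma$.

Put $t_y=\langle u_y,u_x\rangle\in[-1,1]$. Then
$$
\mathbb E[t_y]=0\ \text{ for harmless }y,\qquad \sum_y\ell_y\mathbb E[t_y]=1,\qquad \sum_y\ell_yt_y^2=1 .
$$
By the first identity, $1/w_y$ is a nonnegative martingale for harmless $y$. So each harmless pair is removed with probability at most $\delta/N$.

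By concavity, Step 3 changes $\ln F_L$ by at most
$$
\sum_y\ell_y\Big(\frac1{1+t_y/3}-1\Big)\le\sum_y\ell_y\Big(-\frac{t_y}3+\frac{t_y^2}6\Big),
$$
and the right side has mean $-1/6$. Weights never fall below $1$, so $F_L\ge1$. Removing a pair $y$ does not increase $F_L$. Indeed, it divides $F_L$ by $w_y$ if $y$ is in every basis, and otherwise it deletes some terms.

Initially $F_L\le(4N^2/(3\delta))^d$, which gives the damage bound. In particular only finitely many iterations end, so every hazardous pair is removed. The remaining pairs are tried infinitely often, and $B$ converges as in Theorem 7. ∎

### 5.3 The role of the starting distribution

Theorem 10 uses the freedom to start anywhere. The next result shows that it cannot be dropped.

**Proposition 12 (A single starting state).** *Suppose that all episodes start at a fixed state, and that estimates need only be correct at reachable states. For $\delta\le1/10$, there is a class with $n+1$ states, two actions and risks linear in three features on which every $\delta$-correct learner has worst-case expected damage at least $n/2$.*

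**Proof.** From the start $s_0$, both actions lead harmlessly to one of $s_1,\dots,s_n$, drawn from an unknown distribution $\nu$. At $s_j$, one action returns harmlessly to $s_0$. The other causes damage with probability $(c_j-\theta)^2$ and otherwise returns to $s_0$. Here $c_j=(10n)^{-j}$, and $\theta\in[0,1]$ is unknown. These risks are linear in $(1,c_j,c_j^2)$.

Suppose that the expected damage is always at most $n/2$. Let $\nu$ have support $\{s_1,\dots,s_j\}$, and couple the runs for $\theta=0$ and $\theta=c_j$ as in Theorem 10. They must separate with probability at least $0.8$. At $s_j$, the two risks differ by the risk for $\theta=0$. At $s_i$ with $i<j$, they differ by at most $1/(5n)$ times that risk. So under $\theta=0$ the expected damage at $s_j$ is at least $0.8-0.1=0.7$.

Keep $\theta=0$ and add $s_1,s_2,\dots,s_n$ to the support in turn. By lower semicontinuity, as in Theorem 4, each new state can be made so rare that the expected damage at the earlier states drops by at most $0.1$. The final expected damage is at least $0.6n$, a contradiction. ∎

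## 6. Conclusions

We characterized, up to a factor of order $\log(N/\delta)$, the damage needed to learn almost sure constraints in any closed convex class of finite MDPs. It is the total cost of verifying a sequence of failure modes, each on the pairs that the earlier modes left harmless. Apart from the logarithm, the learner pays nothing for the richness of the class. This shows which prior knowledge lets one failure stand in for many: linear structure does, while order and Lipschitz continuity do not.

Our bounds count damage only. We give no bound on the number of harmless trials or on the cost of computing the designs. For a nonconvex class, the upper bound applies through its closed convex hull but need not be tight. The trade-off between damage and detection time remains open.
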